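\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\Gam}{\mathbf{\Gamma}}
\newcommand{\Lam}{\mathbf{\Lambda}}
\newcommand{\Th}{\mathbf{\Theta}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{\textbf{Estimation of mean form and of the whole perturbation law under unknown error distributions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
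\begin{document}
\maketitle

\begin{abstract}
The perturbation model for landmark data is studied with no Gaussian, elliptical or Kronecker assumption. The landmarks fall into independent modules, and the joint law inside each module is unknown. With three modules that span $\mathbb{R}^D$, or with $2D+3$ independent landmarks in general position, the law of the Euclidean distance matrix determines the mean form and the full covariance matrix up to one rigid motion. Both have explicit $\sqrt n$-consistent estimators. The main theorem shows that, under a mild condition on characteristic functions, the whole law of the errors is also determined and consistently estimable. This holds at all but countably many noise levels. It holds at every noise level for symmetric light-tailed errors, once the number of modules exceeds a constant depending only on $D$. Examples show that two modules are not enough and that exceptional noise levels exist. For $K$ independent landmarks, the moments that are always identifiable are exactly those of order at most $K-D-1$.
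\end{abstract}

\section{Introduction}

Landmark coordinates are recorded after each specimen has been rotated and translated by unknown amounts. What survives is the form, that is, the matrix of distances among the landmarks. From a sample of forms the biologist wants the mean form of the population, and also an account of how each landmark varies and which landmarks vary together. Superimposition does not supply these. Procrustes estimators are in general inconsistent, see \citet{l93} and \citet{km97}, and they distort a known covariance matrix, see \citet{w00}.

The available consistent methods prescribe a family of errors. \citet{l93} gave moment estimators for Gaussian errors with covariance $\Sig_K\otimes\I_D$, and \citet{lm02} examined which parameters of the Gaussian Kronecker model are identifiable. \citet{dc17} extended the moment estimators to elliptical laws with a known generator. They treated a general $\Sig_D$ by a heuristic iteration, and chose the generator from a short list. Unrestricted covariance matrices were considered by \citet{bdb15}, who note the difficulty of estimating them together with the mean. Recent work on orbit recovery, such as \citet{psb21} and \citet{bbe25}, assumes white Gaussian noise, and \citet{bkw21} recover generic mixtures of standard Gaussian laws from a distance distribution.

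We ask whether the error law has to be prescribed at all. Some structure is needed, since a random rigid motion of the whole configuration changes the errors and leaves the form alone. The structure used here is an idealisation of biological modularity, see \citet{k08}: the landmarks fall into independent groups. Inside a group the errors may be dependent, anisotropic, skewed, heavy-tailed or singular, and different groups may have unrelated laws. This class neither contains the Kronecker model with a dense $\Sig_K$ nor is contained in it.

Our main result, Theorem \ref{main}, is that in this class the unknown rotations and translations typically hide nothing. The law of the form determines the entire law of the perturbed configuration, up to a single rigid motion. When only translations are unknown, this is the lemma of \citet{k67}. Theorem \ref{main} is a version of that lemma for the Euclidean group, and we know of no earlier one.

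Several ideas are borrowed. The treatment of the mean adapts the argument of \citet{ar56} for factor analysis. Identification from three conditionally independent measurements is the theme of \citet{hs08} and \citet{amr09}, and \citet{k12} recovers a function on a compact group from its bispectrum. Our induction on the degree resembles the frequency marching used to invert bispectra. Those identification theorems require injectivity or rank conditions, and so does our Theorem \ref{criterion}. The new work is to handle rotations and translations together, and to \emph{prove} the injectivity condition for wide nonparametric classes. One step of that proof adapts the unique product argument of \citet{b00}.

The paper is arranged as follows. Section \ref{prelim} sets out the model. Section \ref{moments} gives exact formulae and estimators for the mean form and the covariance matrix, and treats higher moments. Section \ref{law} identifies and estimates the whole law, and also covers modules that are not known in advance. Section \ref{fdm} deals with the form difference, and Section \ref{examples} gives the examples that mark the limits of the results.

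\section{Preliminary results}\label{prelim}

\subsection{Perturbation model with independent modules}

Throughout, $D\ge2$, landmarks are row vectors, and $G$ is the group of $D\times D$ orthogonal matrices. Rigid motions include reflections. We observe the $K\times D$ matrices
$$
\mathbf{X}_i=\Y_i\Gam_i+\one t_i,\qquad i=1,\dots,n,
$$
where $\Gam_i\in G$ and the row vectors $t_i$ are arbitrary. The $\Y_i$ are independent copies of
$$
\Y=\bmu+\sigma\mathbf{E},\qquad \E\|\mathbf{E}\|<\infty,\quad \E\,\mathbf{E}=\mathbf{0}.
$$
The noise level $\sigma>0$ is unknown, and serves only to express that certain exceptions are rare. The rows of $\Y$ and $\bmu$ are $y_j$ and $\mu_j$. The submatrix with rows in a set $S$ is $\Y_S$, and $\Sig_{ij}=\E(y_i-\mu_i)^T(y_j-\mu_j)$. The matrix $\mathbf{F}(\Y)=(|y_i-y_j|)$ is the form matrix, and $\mathbf{F}(\mathbf{X}_i)=\mathbf{F}(\Y_i)$.

\begin{definition}
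Fix a partition of the landmarks into at least two sets, termed \emph{modules}. A random configuration is \emph{modular} if its submatrices $\Y_M$, one for each module $M$, are independent. A \emph{rival} of a modular $\Y$ is any modular $\Y'$ such that $\mathbf{F}(\Y')$ and $\mathbf{F}(\Y)$ have the same law. The law of $\Y$ is \emph{identifiable} if every rival is distributed as $\Y\Gam+\one t$ for some constant $\Gam\in G$ and $t$.
\end{definition}

Unless stated otherwise, $\Y$ is modular. Primes always refer to a rival. Nothing is assumed of a rival except modularity, but it inherits finite moments. Indeed, if $\E\|\Y\|^p<\infty$ and $i,j$ lie in different modules, then $\E|y_i'-y_j'|^p<\infty$, and Fubini's theorem gives $\E|y_i'|^p<\infty$.

Two sets of landmarks are \emph{separated} if no module meets both. A set \emph{spans} if its mean landmarks affinely span $\mathbb{R}^D$, and a \emph{frame} is an ordered spanning set of $D+1$ landmarks. The means are in \emph{general position} if every $D+1$ landmarks span. We use two hypotheses.

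\begin{enumerate}
\item[(H1)] The landmarks can be split into a module $C$ and two unions of modules $A$ and $B$, in such a way that the following \emph{reference sets} all span: $A$, $B$, and every set obtained from $A$ or $B$ by replacing one of its modules with $C$.
\item[(H2)] For each module $M$, either the characteristic function of $\Y_M$ has no zeros, or its moment generating function is finite near the origin.
\end{enumerate}

\begin{remark}
(H1) holds if at least three modules span. It also holds for $K\ge2D+3$ independent landmarks with means in general position. Under (H1), for each module $M$ there are two reference sets separated from each other and from $M$. (H2) is the usual kind of condition in Kotlarski's lemma. It is satisfied by bounded errors, by Gaussian scale mixtures such as the $t$ laws, and by Kotz laws with exponent $s\ge1/2$.
\end{remark}

\subsection{Invariance and nuisance parameters}

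Two configurations have the same form matrix exactly when they differ by a rigid motion. Let $dg$ be the Haar probability on $G$, and let $f$ be a continuous translation invariant function of a configuration $x$. Then $\int f(xg)\,dg$ is a function of $\mathbf{F}(x)$. So for every rival
\begin{equation}\label{avg}
\int \E f(\Y g)\,dg=\int \E f(\Y'g)\,dg,
\end{equation}
provided that $f$ has at most linear growth.

Let $\mathcal{F}(S)$ be the space of such real functions that depend only on the rows in $S$. For $f\in\mathcal{F}(S)$ define two continuous functions on $G$,
$$
\hat f(g)=\E f(\Y g),\qquad \check f(g)=\E f(\Y'g).
$$
Suppose that $S_1$ and $S_2$ are separated, $f\in\mathcal{F}(S_1)$, and $h\in\mathcal{F}(S_2)$ is bounded. Applying (\ref{avg}) to $fh$ gives, for the inner product of $L^2(G)$,
\begin{equation}\label{pair}
\langle\hat f,\hat h\rangle=\langle\check f,\check h\rangle .
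\end{equation}

We shall also use the following fact. If $S$ spans, then $(\one,\bmu_S)$ has full column rank. Hence for every $D\times D$ matrix $\Th$ there is a matrix $\T$ with
\begin{equation}\label{contrast}
\one^T\T=0,\qquad \tr(\T^T\bmu_Sg)=\tr(\Th^Tg)\quad\text{for all }g\in G.
\end{equation}
The first condition makes $x\mapsto\tr(\T^Tx_S)$ translation invariant.

\section{Consistent estimation of $\bmu$ and of the covariance matrix}\label{moments}

\subsection{Method-of-moments estimators}

For a frame $a=(a_0,\dots,a_D)$ let $\U_a$ be the $D\times D$ matrix with rows $y_{a_r}-y_{a_0}$, and let $\V_a=\E\U_a$. Inner products of differences of landmarks are linear in the squared distances, so products such as $\U_a\U_b^T$ are observable.

Assume (H1), and fix frames $a\subset A$ and $b\subset B$. For each landmark $j$ fix a frame $b(j)$ separated from $A\cup\{j\}$, with $b(j)=b$ when $j\notin B$. Define
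\begin{equation}\label{mean}
\beta_j=\E\big[(y_j-y_{a_0})\U_{b(j)}^T\big]\,\big(\E[\U_a\U_{b(j)}^T]\big)^{-1},\qquad
\mathbf{W}=\mathbf{Q}^{-1}\E[\U_b\U_a^T],\qquad
\mu_j^*=\beta_j\mathbf{W}^{1/2},
\end{equation}
where $\mathbf{Q}$ has rows $\beta_{b_r}-\beta_{b_0}$. For $i,j$ in one module $M$, fix frames $c,d$ separated from each other and from $M$. Let $\V_c^*$ and $\V_d^*$ be formed from the $\mu_j^*$ as $\V_c$ and $\V_d$ are from the $\mu_j$. Define
\begin{equation}\label{covar}
\Sig_{ij}^*=(\V_c^*)^{-1}\cov\big((y_i-y_{c_0})\U_c^T,\ (y_j-y_{d_0})\U_d^T\big)(\V_d^{*T})^{-1}.
\end{equation}
The estimators $\widetilde\mu_j$ and $\widetilde\Sig_{ij}$ replace each expectation by a sample mean. The estimate of $\mathbf{W}$ is symmetrised before its root is taken, and an estimator is set to zero when its formula is undefined.

\begin{theorem}\label{th:mean}
Assume (H1).
\begin{enumerate}
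\item There is $\Gam\in G$ with $\mu_j^*=(\mu_j-\mu_{a_0})\Gam$ for all $j$. If second moments are finite, then $\Sig_{ij}^*=\Gam^T\Sig_{ij}\Gam$.
\item After one rigid motion, every rival has the same mean as $\Y$, and the same covariance matrix when this exists.
\item The $\widetilde\mu_j$ are strongly consistent. They are jointly asymptotically normal at rate $\sqrt n$ if second moments are finite. The $\widetilde\Sig_{ij}$ have these two properties under finite second and fourth moments, respectively.
\end{enumerate}
\end{theorem}

\begin{proof}
By independence, the two expectations defining $\beta_j$ are $(\mu_j-\mu_{a_0})\V_{b(j)}^T$ and $\V_a\V_{b(j)}^T$. Thus
$$
\beta_j=(\mu_j-\mu_{a_0})\V_a^{-1},\qquad \mathbf{Q}=\V_b\V_a^{-1},\qquad \mathbf{W}=\V_a\V_a^T,
$$
and $\Gam=\V_a^{-1}\mathbf{W}^{1/2}$ is orthogonal. Given $\Y_M$, the two vectors in (\ref{covar}) are independent. Their conditional means are $y_i\V_c^T$ and $y_j\V_d^T$ plus constants, so their covariance is $\V_c\Sig_{ij}\V_d^T$. This proves 1.

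For any two separated frames $c,d$ we have $\V_c'\V_d'^T=\V_c\V_d^T$, so they are also frames for the rival. The computation therefore applies to $\Y'$, and (\ref{mean}) and (\ref{covar}) take the same values for both. Covariances between modules are zero. This proves 2.

Each statistic averaged in (\ref{mean}) has degree at most one in each of two independent blocks of landmarks. Each one needed in (\ref{covar}) has degree at most two in each of three independent blocks. They are therefore integrable, or square integrable, under the stated conditions. The formulae are smooth at the true moments, so 3 follows from the strong law, the central limit theorem and the delta method.
\end{proof}

\begin{remark}
Formula (\ref{mean}) only needs different modules to be uncorrelated. It therefore also estimates the mean form under a jointly elliptical law with finite variance and block diagonal scatter, whatever the generator and $\Sig_D$ may be.
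\end{remark}

\subsection{Moments under independence of the landmarks}

In this subsection each landmark is a module and the means are in general position. Each further landmark then reveals one further moment.

\begin{theorem}\label{th:order}
Let $K\ge2D+3$ and $1\le m\le K-D-1$, and suppose that $\E\|\Y\|^{2m}<\infty$. After one rigid motion, every rival has the same moments as $\Y$ up to order $m$.
\end{theorem}

\begin{proof}
By Theorem \ref{th:mean} we may assume that means and covariances agree. Then the polynomials $q_l(x)=|x-\mu_l|^2+\tr\Sig_{ll}$ are the same for both laws. Fix $j$. For a set $J$ of at most $m$ other landmarks, conditioning on $y_j$ gives
$$
\E\prod_{l\in J}|y_j-y_l|^2=\E\prod_{l\in J}q_l(y_j).
$$
So it suffices to show that, for $k\le m$, the span of the products with $|J|\le k$ contains all polynomials of degree $k$. If $|J|<m$, at least $D+1$ landmarks lie outside $J\cup\{j\}$. The constant $1$ and the differences of their $q_l$ span the affine functions. Hence an affine function times $\prod_{l\in J}q_l$ is a combination of products of at most $|J|+1$ distinct factors. The claim follows by induction on $k$.
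\end{proof}

For the mean form, one landmark can usually be spared. Put $u_l=\mu_l-\mu_K$ for $l<K$. Call $\bmu$ \emph{regular} if the only affine maps that send each $u_l$ to a multiple of itself are the maps $x\mapsto\tau x$. This is a rank condition on a linear system. For $K=2D+2$ it holds when the $u_l$ are $\pm e_1,\dots,\pm e_D$ and $e_1+\dots+e_D$, with $e_i$ the standard basis, and hence it holds for almost every $\bmu$. For six points in the plane, it holds whenever they do not lie on a conic.

\begin{theorem}\label{th:six}
If $K=2D+2$, $\bmu$ is regular and fourth moments are finite, then every rival has the same mean form as $\Y$.
\end{theorem}

\begin{proof}
Put $s_l=\tr\Sig_{ll}-\tr\Sig_{ll}'$. For a fixed $j$, let $\mathbf{u}$ and $\mathbf{v}$ have rows $\mu_l-\mu_j$ and $\mu_l'-\mu_j'$, $l\ne j$. Equating the means of $(y_l-y_j)(y_k-y_j)^T$ gives
\begin{equation}\label{first}
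\mathbf{vv}^T-\mathbf{uu}^T-s_j\one\one^T=\Lam,\qquad \Lam=\diag(s_l)_{l\ne j}.
\end{equation}
We must show that all the $s_l$ vanish.

Suppose that some $s_j=0$, and use this $j$. Given $l\neq j$, split the other $2D$ rows into sets $J_1,J_2$ of size $D$. The minor of $\mathbf{vv}^T$ with rows $\{l\}\cup J_1$ and columns $\{l\}\cup J_2$ is zero. By (\ref{first}) it equals $\pm s_l\det\mathbf{u}_{J_1}\det\mathbf{u}_{J_2}$, so $s_l=0$.

Suppose instead that no $s_l$ vanishes, and take $j=K$. By (\ref{first}) the square matrix $(\mathbf{u},\mathbf{v},\one)$ is invertible. Equate the covariances of $|y_K-y_l|^2$ and $|y_K-y_k|^2$ for $l\ne k$, computing them by conditioning on $y_K$. This gives, for some column $z$,
$$
\mathbf{v}\Sig_{KK}'\mathbf{v}^T-\mathbf{u}\Sig_{KK}\mathbf{u}^T+\one z^T+z\one^T=\diag(\tau_l)\,\Lam ,
$$
because the left side is diagonal and $\Lam$ is invertible. Choose $\mathbf{N}$ with $\mathbf{u}^T\mathbf{N}=-\I$, $\mathbf{v}^T\mathbf{N}=0$ and $\one^T\mathbf{N}=0$. Then $\Lam\mathbf{N}=\mathbf{u}$, and multiplying the last display by $\mathbf{N}$ gives $u_l\Sig_{KK}+z^T\mathbf{N}=\tau_lu_l$. By regularity $\Sig_{KK}=\tau\I$ and all $\tau_l=\tau$. Now evaluate both displays as quadratic forms on the columns $w$ with $\mathbf{u}^Tw=0$ and $\one^Tw=0$. Since $\mathbf{v}^Tw$ is arbitrary, $\Sig_{KK}'=\tau\I$. Thus $s_K=0$, a contradiction.
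\end{proof}

\section{Consistent estimation of the perturbation law}\label{law}

The plan is to use one set of landmarks as a noisy reference for the orientation of the others. We first say when the noise of such a reference can be removed, and prove that this suffices. We then show that it can be removed in three situations.

\subsection{Identifiability under completeness}

\begin{definition}
Let $\mathcal{W}(S)$ be the uniform closure of $\{\hat f: f\in\mathcal{F}(S)\text{ bounded}\}$ in the space $\mathcal{C}(G)$ of continuous real functions on $G$. The set $S$ is \emph{complete} if $\mathcal{W}(S)=\mathcal{C}(G)$.
\end{definition}

Completeness is a property of $\Y$ alone, and it passes to larger sets.

Let $\mathcal{P}_m$ be the space of polynomials of degree at most $m$ in the entries of $g$, and let $\Pi_m$ be the orthogonal projection of $L^2(G)$ onto it. This space has finite dimension and is invariant under left translation. Hence $\Pi_mw(g)=\int\kappa_m(k)w(gk)\,dk$ for a polynomial $\kappa_m$. Replacing $f$ by $\int\kappa_m(k)f(\cdot\,k)\,dk$ therefore replaces $\hat f$ and $\check f$ by $\Pi_m\hat f$ and $\Pi_m\check f$. A dense subspace of $\mathcal{P}_m$ is all of it, so if $S$ is complete,
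\begin{equation}\label{onto}
\text{for each }p\in\mathcal{P}_m\text{ there is a bounded }f\in\mathcal{F}(S)\text{ with }\hat f=p\text{ and }\check f\in\mathcal{P}_m .
\end{equation}

\begin{theorem}\label{criterion}
Assume (H1) and (H2). If every reference set is complete, then the law of $\Y$ is identifiable.
\end{theorem}

\begin{proof}
Let $\Y'$ be a rival. By Theorem \ref{th:mean} we may assume that $\bmu'=\bmu$. We show that the two laws are equal.

\emph{Step 1: a linear map carries $\hat f$ to $\check f$.} Fix $m$ and an orthonormal basis $(p_\alpha)$ of $\mathcal{P}_m$. By (\ref{onto}), choose bounded $f_\alpha\in\mathcal{F}(A)$ with $\hat f_\alpha=p_\alpha$ and $\check f_\alpha\in\mathcal{P}_m$. Define a linear map $L_m$ on $\mathcal{P}_m$ by $L_mp_\alpha=\check f_\alpha$.

Let $S$ be $A\cup C$, or $A\cup\{j\}$ with $j\in B$. Some reference set is separated from $S$. Choose bounded functions $h_\alpha$ of that set with $\hat h_\alpha=p_\alpha$ and $\check h_\alpha\in\mathcal{P}_m$. By (\ref{pair}), $(\check f_\alpha)$ and $(\check h_\alpha)$ are dual bases of $\mathcal{P}_m$. Using (\ref{pair}) again, for every $f\in\mathcal{F}(S)$,
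\begin{equation}\label{transfer}
\Pi_m\check f=\sum_\alpha\langle\check f,\check h_\alpha\rangle\check f_\alpha=\sum_\alpha\langle\hat f,p_\alpha\rangle\check f_\alpha=L_m\Pi_m\hat f .
\end{equation}
The map $L_m$ does not depend on $S$. So (\ref{transfer}) also holds for sums of functions belonging to different choices of $S$.

\emph{Step 2: $L_m$ is the identity.} Taking $f=1$ shows that every $L_m$ fixes the constants, which settles $m=0$. Suppose that $L_m$ is the identity, and let $p\in\mathcal{P}_m$. By (\ref{onto}) and (\ref{transfer}) there is a bounded $f\in\mathcal{F}(A)$ with $\hat f=\check f=p$. Fix a landmark $a_0\in A$ and a column $v$. For $j\notin A$ put $f_j(x)=f(x)(x_j-x_{a_0})v$. By independence,
\begin{equation}\label{shift}
\hat f_j(g)=\hat f(g)\,\mu_jgv-\E[f(\Y g)y_{a_0}]\,gv,
\end{equation}
and the same formula holds for the rival. For $i,j\in B$ the last term cancels in the difference, so
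$$
\hat f_j-\hat f_i=p(g)(\mu_j-\mu_i)gv=\check f_j-\check f_i .
$$
By (\ref{transfer}), $L_{m+1}$ fixes this polynomial. Since $B$ spans, these polynomials and the constants span $\mathcal{P}_{m+1}$. This completes the induction.

Polynomials are dense in $L^2(G)$, so (\ref{transfer}) now gives $\hat f=\check f$ for all $f\in\mathcal{F}(A\cup C)$. Interchanging $A$ and $B$ gives the same for $\mathcal{F}(B\cup C)$.

\emph{Step 3: positions can replace differences.} Let $f\in\mathcal{F}(A)$ and $h\in\mathcal{F}(B\cup C)$ be arbitrary bounded functions. Formula (\ref{shift}) with $j\in C$, together with Step 2, gives $\E[f(\Y g)y_{a_0}]=\E[f(\Y'g)y_{a_0}']$. Now take $j\in B\cup C$ and apply (\ref{avg}) to $f(x)h(x)(x_j-x_{a_0})v$. It shows that
$$
\int\hat f(g)\,\E[h(\Y g)y_j]\,gv\,dg-\int\hat h(g)\,\E[f(\Y g)y_{a_0}]\,gv\,dg
$$
has the same value for the rival. The second integrals agree, so the first integrals agree. As $\hat f=\check f$ ranges over a dense subset of $\mathcal{C}(G)$, the continuous functions $\E[h(\Y g)y_j]gv$ and $\E[h(\Y'g)y_j']gv$ coincide. At $g=\I$ we obtain
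\begin{equation}\label{kot}
\E h(\Y)=\E h(\Y'),\qquad \E[h(\Y)y_j]=\E[h(\Y')y_j'] .
\end{equation}
The same holds with $A\cup C$ in place of $B\cup C$.

\emph{Step 4: Kotlarski's argument.} Let $M$ be a module. Choose a landmark $l\notin M$ such that $M\cup\{l\}$ lies in $A\cup C$ or in $B\cup C$. Put
$$
\phi(\T)=\E\exp(i\tr\T^T\Y_M),\qquad \chi(\T)=\E\exp(-i\tr\T^T\one y_l).
$$
Apply (\ref{kot}) to the real and imaginary parts of $\exp(i\tr\T^T(x_M-\one x_l))$, with $j\in M$. This gives $\chi\phi=\chi'\phi'$ and $\chi\nabla\phi=\chi'\nabla\phi'$. Hence $\chi\,(\phi'\nabla\phi-\phi\nabla\phi')=0$.

By (H2), $\chi$ has no zeros or is real analytic, so it is nonzero on a dense set. Thus $\phi'\nabla\phi=\phi\nabla\phi'$ everywhere, and $\phi'=\phi$ on the component of $\{\phi\ne0\}$ containing the origin. If $\phi$ has no zeros, this component is the whole space. Otherwise $\Y_M$ has a finite moment generating function near the origin. Equality near the origin then gives equal moments, and these determine the law. So every module has the same law under $\Y$ and $\Y'$, and independence finishes the proof.
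\end{proof}

\subsection{Complete sets of landmarks}

\begin{theorem}\label{generic}
For any law of $\mathbf{E}$, a spanning set $S$ is complete for all but countably many $\sigma$.
\end{theorem}

\begin{proof}
Fix $m$. By (\ref{contrast}) and the Stone--Weierstrass theorem, the functions $\cos(\tr\T^T\bmu_Sg+\theta)$ with $\one^T\T=0$ span a dense subspace of $\mathcal{C}(G)$. Choose pairs $(\T_\alpha,\theta_\alpha)$ for which the projections of these functions form a basis of $\mathcal{P}_m$. For $\lambda_0,\lambda>0$ put
$$
w_\alpha^\lambda(g)=\E\cos\big(\lambda_0^{-1}\tr\T_\alpha^T(\lambda\bmu_S+\mathbf{E}_S)g+\theta_\alpha\big).
$$
This function belongs to $\mathcal{W}(S)$ when $\sigma=1/\lambda$.

As $\lambda_0\to\infty$, $w_\alpha^{\lambda_0}$ tends uniformly to $\cos(\tr\T_\alpha^T\bmu_Sg+\theta_\alpha)$. So we can fix $\lambda_0$ such that $\det(\langle w_\alpha^\lambda,p_\gamma\rangle)_{\alpha,\gamma}$ is nonzero at $\lambda=\lambda_0$. This determinant is analytic in $\lambda$, because $\lambda$ enters only through a bounded nonrandom phase. It therefore has countably many zeros, and away from them $\Pi_m\mathcal{W}(S)=\mathcal{P}_m$. We saw before (\ref{onto}) that $\Pi_m\mathcal{W}(S)\subset\mathcal{W}(S)$. Discarding the zeros for every $m$, we find that $\mathcal{W}(S)$ contains all polynomials.
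\end{proof}

To remove the exceptional values we construct functions in $\mathcal{W}(S)$ that concentrate at one rotation. For a probability measure $\nu$ on $G$ and $\rho\in\mathcal{C}(G)$ write $(\nu*\rho)(g)=\int\rho(k^{-1}g)\,\nu(dk)$. Three properties will be used.
\begin{enumerate}
\item[(a)] $\mathcal{W}(S)$ is invariant under right translation.
\item[(b)] If $S_1$ and $S_2$ are separated, then $\mathcal{W}(S_1)\mathcal{W}(S_2)\subset\mathcal{W}(S_1\cup S_2)$.
\item[(c)] If probability densities $w_n\in\mathcal{W}(S)$ converge weakly to $\nu$, then $\nu*\rho\in\mathcal{W}(S)$ for all $\rho\in\mathcal{C}(G)$.
\end{enumerate}
For (a), replace $f$ by $f(\cdot\,k)$. Property (b) follows from independence. For (c), note that $(w_n*\rho)(g)=\int w_n(gk^{-1})\rho(k)\,dk$ lies in $\mathcal{W}(S)$ by (a), and converges uniformly to $\nu*\rho$ by equicontinuity.

Let $\angle g$ be the largest angle between a unit row vector $v$ and $vg$. Then $\angle g^{-1}=\angle g$ and $\angle(gk)\le\angle g+\angle k$.

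\begin{definition}
A set $S$ is \emph{steady} if there is a probability measure $\nu$, with support contained in $\{g:\angle g<\pi/4\}$, such that $\nu*\rho\in\mathcal{W}(S)$ for all $\rho\in\mathcal{C}(G)$.
\end{definition}

One steady set locates the rotation to within $45^\circ$. Two of them locate it exactly.

\begin{theorem}\label{two}
The union of two separated steady sets is complete.
\end{theorem}

\begin{proof}
Let $\Omega_1,\Omega_2$ be the supports of the two measures $\nu_1,\nu_2$. Choose $k_i\in\Omega_i$ so that $c=k_1^{-1}k_2$ has the smallest trace in the compact set $\Omega_1^{-1}\Omega_2$. We claim that
\begin{equation}\label{touch}
\Omega_1k_1^{-1}\cap\Omega_2k_2^{-1}=\{\I\}.
\end{equation}
Suppose that $l_1k_1^{-1}=l_2k_2^{-1}$ with $l_i\in\Omega_i$. Then $c=l_1^{-1}l_2$. Put $u=l_1^{-1}k_1$. Both $uc=l_1^{-1}k_2$ and $u^Tc=k_1^{-1}l_2$ lie in $\Omega_1^{-1}\Omega_2$, so
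$$
\tr\big[(\I-u)c(\I-u)^T\big]=2\tr c-\tr uc-\tr u^Tc\le0 .
$$
But $\angle c<\pi/2$, which means that $vcv^T>0$ for every nonzero row $v$. Hence $u=\I$, and (\ref{touch}) follows.

Let $\rho\ge0$ be continuous, positive at $\I$ and supported in a compact neighbourhood $O$ of $\I$. By (a) and (b), the function
$$
w(g)=(\nu_1*\rho)(gk_1)\,(\nu_2*\rho)(gk_2)
$$
belongs to $\mathcal{W}(S_1\cup S_2)$. It is nonnegative, positive at $\I$, and supported in $\Omega_1Ok_1^{-1}\cap\Omega_2Ok_2^{-1}$. By (\ref{touch}) and compactness, this set shrinks to $\{\I\}$ as $O$ does. After normalisation, these functions converge weakly to the point mass at $\I$. By (c), $\mathcal{W}(S_1\cup S_2)=\mathcal{C}(G)$.
\end{proof}

For a spanning module $M$ put $\mathbf{N}(x)=\bmu_M^T\mathbf{H}x_M$, where $\mathbf{H}$ is the centring matrix. When $\mathbf{N}$ is nonsingular, $\mathbf{R}=(\mathbf{NN}^T)^{-1/2}\mathbf{N}$ is the Procrustes rotation that fits the mean of the module to $x_M$. We say that $M$ \emph{turns by less than $45^\circ$} if, for some $\theta<\pi/4$, almost surely $\mathbf{N}(\Y)$ is nonsingular and $\angle\mathbf{R}(\Y)\le\theta$. We call $M$ \emph{symmetric and light-tailed} if $\mathbf{E}_M$ and $-\mathbf{E}_M$ have the same law, and this law has an everywhere finite moment generating function.

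\begin{theorem}\label{steady}
\begin{enumerate}
\item A spanning module that turns by less than $45^\circ$ is steady.
\item There is an integer $r_D$, depending only on $D$, such that any union of $r_D$ spanning, symmetric and light-tailed modules is steady.
\end{enumerate}
\end{theorem}

\begin{proof}
1. We have $\mathbf{R}(xg)=\mathbf{R}(x)g$, while $|\det\mathbf{N}|$ is invariant under rigid motions. The function $f=\rho(\mathbf{R})\min(1,t|\det\mathbf{N}|)$, extended by zero, is a bounded member of $\mathcal{F}(M)$. As $t\to\infty$, $\hat f(g)$ tends uniformly to $\E\rho(\mathbf{R}(\Y)g)$. Take for $\nu$ the law of $\mathbf{R}(\Y)^{-1}$.

2. If $g\ne k$ in $G$, the matrix $\Th=g-k$ satisfies $\tr\Th^Tg>0>\tr\Th^Tk$. The pairs with $\angle(gk^{-1})\ge\pi/4$ form a compact set. So there are finitely many matrices $\Th_1,\dots,\Th_r$ such that each of these pairs satisfies the two strict inequalities for some $\Th_\alpha$. Put $r_D=r$.

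Let $M_1,\dots,M_r$ be the modules and $S$ their union. Choose $\T_\alpha$ by (\ref{contrast}) for $M_\alpha$ and $\Th_\alpha$. For $t>0$ and $\epsilon\in\{\pm1\}^r$ put
$$
w_{t,\epsilon}(g)=\E\exp\Big(t\sum_\alpha\epsilon_\alpha\tr\T_\alpha^T\Y_{M_\alpha}g\Big)=\Psi_t(g)\exp\Big(t\sum_\alpha\epsilon_\alpha\tr\Th_\alpha^Tg\Big).
$$
By independence and symmetry, the factor $\Psi_t(g)=\prod_\alpha\E\exp(t\sigma\tr\T_\alpha^T\mathbf{E}_{M_\alpha}g)$ does not depend on $\epsilon$. Also $w_{t,\epsilon}\in\mathcal{W}(S)$. To see this, truncate the exponential, which is dominated uniformly in $g$ by an integrable variable of the form $\exp(\gamma\|\Y_S\|)$.

For each $t$ choose the $\epsilon$ that maximises $\int w_{t,\epsilon}\,dg$. Along some sequence $t\to\infty$ this $\epsilon$ is constant, and the normalised $w_{t,\epsilon}$ converge weakly to a probability measure $\nu$. Fix $\alpha$ and $\eta>0$, and let $\bar\epsilon$ be $\epsilon$ with its $\alpha$th sign reversed. On the open set $\{\epsilon_\alpha\tr\Th_\alpha^Tg<-\eta\}$ we have $w_{t,\epsilon}\le e^{-2t\eta}w_{t,\bar\epsilon}$. By the choice of $\epsilon$, this set has normalised mass at most $e^{-2t\eta}$, so it has $\nu$-measure zero.

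Hence $\epsilon_\alpha\tr\Th_\alpha^Tg\ge0$ on the support of $\nu$, for every $\alpha$. By the choice of the $\Th_\alpha$, any two points $g,k$ of the support satisfy $\angle(gk^{-1})<\pi/4$. Translate $\nu$ on the right by the inverse of one of its support points, and apply (a) and (c).
\end{proof}

\subsection{The main theorem}

Summarising, with $q_D=4r_D+1$:

\begin{theorem}\label{main}
Let $\Y=\bmu+\sigma\mathbf{E}$ be modular and satisfy (H2). In each of the following cases, the law of $\mathbf{F}(\Y)$ determines the law of $\Y$, among all modular laws, up to one rigid motion.
\begin{enumerate}
\item (H1) holds, and $\sigma$ lies outside a countable set that depends on $\bmu$ and on the law of $\mathbf{E}$.
\item At least five modules span and turn by less than $45^\circ$.
\item At least $q_D$ modules span and are symmetric and light-tailed. Here $\sigma$ is arbitrary.
\end{enumerate}
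\end{theorem}

\begin{proof}
In case 1, apply Theorem \ref{generic} to the finitely many reference sets, and then Theorem \ref{criterion}. In cases 2 and 3 there are $4r+1$ distinguished modules, with $r=1$ and $r=r_D$ respectively. By Theorems \ref{two} and \ref{steady}, any $2r$ of them form a complete set. Take one as $C$, put $2r$ in $B$, and put all remaining modules in $A$. Every reference set contains $2r$ distinguished modules, so it spans and is complete. Theorem \ref{criterion} applies.
\end{proof}

\begin{corollary}
Let the landmarks be independent, with means in general position. The laws of all the landmarks are identifiable, up to a common rigid motion:
\begin{enumerate}
\item for all but countably many $\sigma$, if $K\ge2D+3$ and (H2) holds;
\item for all small $\sigma$, if $K\ge5(D+1)$ and the errors are bounded;
\item for all $\sigma$, if $K\ge q_D(D+1)$ and the errors are symmetric and light-tailed.
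\end{enumerate}
\end{corollary}

\begin{proof}
Part 1 is case 1 of the theorem. For 2 and 3, merge the landmarks into modules of size $D+1$, leaving any remainder as single landmarks. A rival remains a rival for the coarser partition. In 2, use that $\mathbf{R}$ is continuous near $\bmu$ and that $\mathbf{R}(\bmu)=\I$.
\end{proof}

Because rivals are unrestricted, identifiability yields an estimator that needs no prior bounds on the law. Let $\pi$ be the Prokhorov distance, $P_n$ the empirical law of the observed form matrices, and $\mathbf{F}(Q)$ the law of the form under a law $Q$. Enumerate the modular laws with finitely many rational atoms and rational masses. Let $\widetilde Q_n$ be the first of them that minimises $\pi(\mathbf{F}(Q),P_n)$ to within $1/n$.

\begin{theorem}\label{consistent}
If the law $Q_0$ of $\Y$ is identifiable, then $\inf_\tau\pi(\tau\widetilde Q_n,Q_0)\to0$ almost surely, where $\tau$ ranges over the rigid motions.
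\end{theorem}

\begin{proof}
Almost surely $P_n\to\mathbf{F}(Q_0)$ weakly. The enumerated laws are weakly dense among modular laws, so $\mathbf{F}(\widetilde Q_n)\to\mathbf{F}(Q_0)$. In particular the distances are tight under the $\widetilde Q_n$.

Take $i,j$ in different modules, and $r$ such that $\widetilde Q_n(|y_i-y_j|\le r)\ge1/2$ for all $n$. By Fubini's theorem we can translate $\widetilde Q_n$ so that $\widetilde Q_n(|y_i|\le r)\ge1/2$. Independence then gives
$$
\widetilde Q_n(|y_j|>r+s)\le2\,\widetilde Q_n(|y_i-y_j|>s).
$$
So $y_j$, and with it the whole configuration, is tight. Every weak limit point is modular and has form law $\mathbf{F}(Q_0)$. It is therefore a rigid image of $Q_0$.
\end{proof}

\subsection{Unknown modules}

With more landmarks, the pattern of dependence need not be known. A graph on the landmarks is a \emph{dependency graph} for $\Y$ if $\Y_{S_1}$ and $\Y_{S_2}$ are independent whenever $S_1$ and $S_2$ are disjoint and no edge joins them. The graph may be connected, and $\Y$ need not be modular.

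\begin{corollary}\label{graph}
Let $\Y$ and $\Y'$ have the same form law, and possibly different dependency graphs of maximum degree at most $\Delta$. Suppose that $\bmu$ is in general position, $s\ge2$ and $K>(s+2D+1)(2\Delta+1)$.
\begin{enumerate}
\item After one rigid motion, $\Y'$ has the same mean as $\Y$, and the same covariance matrix when this exists.
\item Suppose also that the characteristic function of $\Y$ has no zeros, or that its moment generating function is finite near the origin. Then, for $\sigma$ outside a countable set not depending on $\Y'$, every set of at most $s$ landmarks has the same joint law under both.
\item If moreover $\Y$ and $\Y'$ are modular for possibly different partitions into modules of size at most $s$, then their laws are equal.
\end{enumerate}
\end{corollary}

\begin{proof}
The union of the two graphs has degree at most $2\Delta$. Given a set $C$ of at most $s$ landmarks, choose $2D+2$ further landmarks in turn, each adjacent neither to $C$ nor to an earlier choice. At each stage at most $(s+2D+1)(2\Delta+1)$ landmarks are excluded, so this is possible. The resulting subconfiguration is modular under both laws, with $C$ and $2D+2$ single landmarks as modules, and it satisfies (H1).

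By Theorem \ref{th:mean} with $|C|=2$, all distances between means agree, so we may assume that $\bmu'=\bmu$. The rigid motion given by Theorem \ref{th:mean} or Theorem \ref{main} for any subconfiguration then fixes a spanning set of means, and is the identity. There are finitely many subconfigurations, so 1 and 2 follow. In 3, every module of either partition has the same law under both. Hence both laws are the product of the same marginals over the common refinement of the partitions.
\end{proof}

\section{Estimation of the form difference}\label{fdm}

For two populations, each with distinct mean landmarks, the form difference matrix of \citet{l93} has off-diagonal entries
$$
FDM_{ij}=|\mu_i^{\mathrm I}-\mu_j^{\mathrm I}|\big/|\mu_i^{\mathrm{II}}-\mu_j^{\mathrm{II}}| .
$$
We take independent samples whose sizes have a finite positive limiting ratio. The two populations may have unrelated error laws and different patterns of dependence.

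\begin{theorem}
Suppose that second moments are finite.
\begin{enumerate}
\item If both populations satisfy (H1), substituting the $\widetilde\mu_j$ gives a strongly consistent estimator of $\mathbf{FDM}$, asymptotically normal at rate $\sqrt n$.
\item If both have means in general position and unknown dependency graphs of degree at most $\Delta$, and $K>3+2(D+1)(D+5)\Delta$, then $\mathbf{FDM}$ has a $\sqrt n$-consistent estimator that does not use the graphs.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 follows from Theorem \ref{th:mean} and the delta method. For 2 we take a median over instruments, as in \citet{h08}. Fix $i\ne j$, and let $c,d$ be disjoint frames avoiding $i$ and $j$. If no edge joins any two of the sets $\{i,j\}$, $c$ and $d$, then
$$
|\mu_i-\mu_j|^2=\E[(y_i-y_j)\U_d^T]\,\big(\E[\U_c\U_d^T]\big)^{-1}\,\E[\U_c(y_i-y_j)^T],
$$
and the sample version is $\sqrt n$-consistent. There are $(D+1)(D+5)$ pairs of landmarks that must not be edges. For uniformly random $(c,d)$, each is an edge with probability at most $\Delta/(K-3)$. So more than half of the choices are valid, and the median over all choices lies between two valid estimates. Take square roots and ratios of these medians.
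\end{proof}

\section{Examples}\label{examples}

The examples rest on one observation. If $\Y$ has density $p$, the law of $\mathbf{F}(\Y)$ depends only on the average $\int p(xg)\,dg$.

\begin{theorem}\label{ex:two}
Let there be exactly two modules $A$ and $B$, both spanning. Let each have a nonsingular multivariate $t$ law with finite mean. Then, for every $\sigma$, some rival has a different mean form.
\end{theorem}

\begin{proof}
For the density $p$ of either module put $Jp(x)=D\int\tr(k)\,p(xk)\,dk$. Since $p$ is comparable to a power of $1+\|x\|^2$, the ratio $|Jp|/p$ is bounded. The functions $\sqrt D\,g_{ij}$ are orthonormal and have mean zero. It follows that $\int Jp=0$ and $\int xJp(x)\,dx=\int xp(x)\,dx$. It also follows that $g\mapsto Jp(xg)$ is the orthogonal projection of $g\mapsto p(xg)$ onto their span.

For $\alpha$ near $1$, therefore, $p_A+(\alpha-1)Jp_A$ and $p_B+(\alpha^{-1}-1)Jp_B$ are densities, with means $\alpha\bmu_A$ and $\alpha^{-1}\bmu_B$. The two projections are multiplied by $\alpha$ and $\alpha^{-1}$, so $\int p_A(x_Ag)p_B(x_Bg)\,dg$ is unchanged.
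\end{proof}

The next proof uses the first fundamental theorem for the orthogonal group, see \citet{w39}: every $G$-invariant linear function of a tensor is a combination of its complete contractions.

\begin{theorem}\label{ex:ind}
Consider independent landmarks with bounded errors.
\begin{enumerate}
\item For $K=2D+1$ there are two such laws, with means in general position, that have the same form law and different mean forms.
\item For every $K\ge2D+3$ and every $\bmu$ in general position, there are two such laws with mean $\bmu$ and the same form law that differ in a moment of order $K-D$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\omega$ be the uniform density on a ball of large radius $r$ about the origin, and let $\gamma=(D+2)/r^2$. Give landmark $j$ the density $\omega(x)(1+\gamma x\mu_j^T)$. It has mean $\mu_j$ and is bounded away from zero on the ball. The average of the joint density is
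\begin{equation}\label{expand}
\prod_j\omega(x_j)\ \sum_{S}\gamma^{|S|}\int\prod_{j\in S}(x_jg\mu_j^T)\,dg .
\end{equation}

1. Each integral is an invariant multilinear function of $(\mu_j)_{j\in S}$. So (\ref{expand}) depends on $\bmu$ only through the products $\mu_i\mu_j^T$ with $i\ne j$. Let $v_1,\dots,v_D$ be the rows of a rotation matrix, let $\ell_1,\dots,\ell_{2D}>0$, and put
$$
\mu_i=\alpha\ell_ie_i,\qquad \mu_{D+i}=\alpha^{-1}\ell_{D+i}v_i\quad(1\le i\le D),\qquad \mu_{2D+1}=0 .
$$
These products do not depend on $\alpha$, but the mean form does.

It remains to arrange general position at $\alpha=1$, and hence near it. Any given $D+1$ of the points can be made affinely independent: put $D$ nonzero ones on different axes, and make the last one zero or short. Each of the finitely many determinants is thus a nonzero analytic function on the connected set of rotations and lengths. So almost every choice works for all of them.

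2. Translate so that $\mu_2=0$, and put $m=K-D$. The traceless symmetric $m$-linear forms on $\mathbb{R}^D$ correspond to the homogeneous harmonic polynomials of degree $m$. They form a space of dimension
$$
\binom{m+D-2}{D-2}+\binom{m+D-3}{D-2}>\binom{m+D-2}{D-2}=\binom{K-2}{m}.
$$
Hence some nonzero such form $P$ vanishes on every choice of $m$ distinct vectors among $\mu_3,\dots,\mu_K$. Add $\varepsilon\,\omega(x)P(x,\dots,x)$ to the density of the first landmark, with $\varepsilon\neq0$ small. A harmonic polynomial of degree $m$ is orthogonal on the ball to all polynomials of lower degree. So the result is a density with the same mean, while $\E P(y_1,\dots,y_1)$ has changed.

The change in (\ref{expand}) is a combination of the integrals
$$
\int P(x_1g,\dots,x_1g)\prod_{j\in S}(x_jg\mu_j^T)\,dg,\qquad S\subset\{3,\dots,K\}.
$$
Each is an invariant linear function of $P\otimes\bigotimes_{j\in S}\mu_j$. A complete contraction of this tensor either takes a trace of $P$ or evaluates $P$ at $m$ distinct vectors $\mu_j$. Both give zero, so the form law is unchanged.
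\end{proof}

\begin{remark}
In part 2 the common means span, so no rigid motion carries one law to the other. The order $K-D-1$ in Theorem \ref{th:order} is therefore exact. Moreover, however many landmarks there are, neither the exceptional set in case 1 of Theorem \ref{main} nor the symmetry in case 3 can be omitted.
\end{remark}

\section{Conclusions}

\begin{enumerate}
\item When the landmarks fall into independent modules, no error family has to be selected. The mean form, the form difference and the full covariance matrix have explicit $\sqrt n$-consistent estimators.
\item In the three cases of Theorem \ref{main} the error law itself is consistently estimable. In particular this recovers unknown elliptical generators and unrestricted scatter matrices, which may differ from module to module.
\item Three spanning modules are enough and two are not. For the mean form of independent landmarks in general position, $2D+3$ landmarks always suffice, $2D+2$ suffice for almost every mean when fourth moments are finite, and $2D+1$ can fail.
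\item Some questions remain open. The constant $q_D$ comes from a covering argument and has not been optimised. We do not know whether symmetry removes the exceptional noise levels when the tails are heavy, or whether regularity is needed in Theorem \ref{th:six}. Theorem \ref{consistent} gives neither a rate nor an efficient algorithm.
\end{enumerate}

\end{document}
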